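\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{protocol}[theorem]{Protocol}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\lev}{lev}

\title{A Short Proof of the Lower Bound for Decentralized\\
Optimization under Bandwidth Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{tyurin2026} determined the time complexity of homogeneous nonconvex
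stochastic optimization on a bandwidth-constrained network of $n$ workers, up
to a factor $\log^{14}(n+1)$. We give a short, self-contained proof of the main
theorem of that work, the lower bound. The proof also reduces the factor to
$\log^5(n+1)$ under the original hypotheses, and to $\log(n+1)$ when the
dimension is slightly larger. An example shows that a factor of order
$\log n/\log\log n$ is unavoidable.
\end{abstract}

\section{Introduction}

Suppose that $n$ workers, joined by a network, cooperate to solve
\[
  \min_{x\in\R^d} f(x).
\]
They start at the origin and look for an $\eps$-stationary point, that is, a
random $\bar x$ with $\E\norm{\nabla f(\bar x)}^2\le\eps$.

\begin{assumption}\label{ass:f}
The gradient of $f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.
\end{assumption}

\begin{assumption}[Homogeneous setting]\label{ass:oracle}
All workers call the same oracle $\nabla f(x;\xi)$, with a fresh sample $\xi$
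in each call. For every $x$, we have $\E\nabla f(x;\xi)=\nabla f(x)$ and
$\E\norm{\nabla f(x;\xi)-\nabla f(x)}^2\le\sigma^2$.
\end{assumption}

\noindent\textbf{Computation times.}
One oracle call keeps worker $i$ busy for $h_i>0$ seconds.

\medskip\noindent\textbf{Communication times.}
The network is a connected graph on $[n]=\{1,\dots,n\}$. Each edge $e$
provides one \emph{link} in each direction, of bandwidth $b_e>0$ coordinates
per second. For $W\subseteq[n]$, let $b(W)$ be the total bandwidth of the edges
with exactly one end in $W$.

\subsection{Known results}

\textbf{Upper bound.}
A \emph{Gomory--Hu tree} \citep{gomory1961} is a weighted tree on $[n]$ with
the following property. Deleting any tree edge splits $[n]$ into sets $W$ and
$[n]\setminus W$ that form a minimum cut of the network between the ends of
that edge, and the weight of the edge is $b(W)$. Fix such a tree, sort its
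edges by weight, $\bar w_1\le\dots\le\bar w_{n-1}$, and put $\bar w_n=\infty$.
Let $\mathcal S_k$ be the set of components left after deleting the first
$k-1$ edges. Define
\begin{equation}\label{eq:tstar}
  t^*=\min_{k\in[n]}\Big(\frac{d}{\bar w_k}+\min_{S\in\mathcal S_k}\beta(S)\Big),
  \qquad
  \beta(S)=\min_{\emptyset\ne M\subseteq S}
  \frac{|M|+\sigma^2/\eps}{\sum_{i\in M}1/h_i}.
\end{equation}
The best $M$ of a given size consists of the fastest workers of $S$, so $t^*$
is exactly the minimum in formulas (3) and (7) of \citet{tyurin2026}. The
method Grace SGD from that paper finds an $\eps$-stationary point in
$O(t^*L\Delta/\eps)$ seconds.

\medskip\noindent\textbf{Lower bound.}
The main theorem of \citet[Theorem 3.2]{tyurin2026} says that zero-respecting
methods with data-independent sparsification need
\begin{equation}\label{eq:old}
  \frac{\bar c_2\,t^*}{\log^{14}(n+1)}\cdot\frac{L\Delta}{\eps}
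  \ \text{ seconds, if }\
  \frac{L\Delta}{\eps}\ge\bar c_1\log^{10}(n+1)
  \ \text{ and }\
  d\ge\frac{\bar c_3L\Delta}{\eps\log^3(n+1)},
\end{equation}
where $\bar c_1,\bar c_2,\bar c_3$ are universal constants. The proof given
there is the only one we know. It imports five lemmas about a hard function
from \citet{tyurin2025}, and an earlier lower bound for a corner case. It then
bounds the conditional exponential moments of two families of waiting times,
and combines them by a double induction along a ``leaf-branch peeling'' of the
tree.

\medskip\noindent\textbf{Main problem:}
\emph{is there a direct proof of \eqref{eq:old}, and how much of its
logarithmic loss is real?}

\subsection{Contributions}

$\spadesuit$ We prove the following theorem from first principles. The class of
algorithms, and the set $G_t$ of points that an algorithm can form by time $t$,
are defined in Section~\ref{sec:model}.

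\begin{theorem}[Lower bound]\label{thm:main}
There are universal constants $C,c>0$ with the following property. Take any
network, any computation times, and any $L,\Delta,\eps,\sigma^2,d>0$. Put
\[
  R=\lceil\log_2(n+1)\rceil,\qquad
  N=\min\Big\{\frac{L\Delta}{\eps},\frac dR\Big\},
\]
and suppose that $N\ge CR$. For every algorithm that follows
Protocol~\ref{prot} and Assumption~\ref{ass:sparse}, there are a function
$f:\R^d\to\R$ and an oracle satisfying Assumptions~\ref{ass:f}
and~\ref{ass:oracle} such that
\[
  \E\Big[\inf_{x\in G_t}\norm{\nabla f(x)}^2\Big]>\eps
  \qquad\text{for all } t\le \frac{c\,t^*N}{R}.
\]
\end{theorem}

The proof uses one lemma about a new hard function, a union bound, and Markov's
inequality. The peeling is replaced by a one-line definition of the rank of a
group of workers.

\medskip\noindent
$\clubsuit$ For $d\ge RL\Delta/\eps$, Theorem~\ref{thm:main} matches Grace SGD
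up to a single logarithm. It also covers the whole range of \eqref{eq:old},
with an exponent below the value $6$ conjectured by \citet{tyurin2026}.

\begin{corollary}\label{cor:main}
There are universal constants $c_1,c_2>0$ such that, if
$L\Delta/\eps\ge c_1\log^5(n+1)$ and $d\ge L\Delta/(\eps\log^3(n+1))$, the
conclusion of Theorem~\ref{thm:main} holds for all
\[
  t\le\frac{c_2\,t^*}{\log^5(n+1)}\cdot\frac{L\Delta}{\eps}.
\]
In particular, \eqref{eq:old} holds.
\end{corollary}

\noindent
$\diamondsuit$ The last logarithm cannot be removed. In
Section~\ref{sec:example} we give networks on which the time
$t^*L\Delta/\eps$ can be beaten by a factor of order $\log n/\log\log n$. The
proof of the lower bound does not use this example.

\section{Lower Bound in the Homogeneous Setting}\label{sec:model}

We restate the model of \citet[Protocol 5 and Assumption G.1]{tyurin2026} one
coordinate at a time.

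\begin{protocol}[Zero-respecting algorithms]\label{prot}
Worker $i$ has a set $A_i\subseteq[d]$ of \emph{known} indices, initially
empty. It performs two kinds of action in parallel, and may wait at will.
\begin{enumerate}
\item It calls the oracle at a point $x$ with $\supp(x)\subseteq A_i$, one call
at a time. After $h_i$ seconds, the support of the answer is added to $A_i$.
\item It sends a pair $(\nu,v)\in[d]\times\R$, where $v=0$ unless $\nu\in A_i$,
to any worker $j$ along any route. Between departure and arrival, the pair
occupies each link $e$ of the route for an interval of length $1/b_e$. A link
carries one pair at a time. Pairs may be copied on the way, and pairs with the
same index may be summed. If the value that arrives is nonzero, $\nu$ is added
to $A_j$.
\end{enumerate}
Decisions may depend on a random seed and on all answers obtained so far by any
worker. We write $A_i(t)$ for the known set at time $t$, and put
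$G_t=\{x\in\R^d:\supp(x)\subseteq\bigcup_iA_i(t)\}$.
\end{protocol}

\begin{assumption}[Data-independent sparsification]\label{ass:sparse}
The indices carried by each link, taken in order, form an initial segment of a
list that depends only on the link and the seed. The values and the
transmission times may depend on the data.
\end{assumption}

This allows full vectors, fixed chunks, Rand$K$ and Perm$K$, together with local
steps, splitting, interleaving and in-network aggregation.

\begin{remark}[Relation to the original wording]
\citet{tyurin2026} states the independence from $f$ for the indices chosen by
the sparsifiers, and in the proof applies it to the sequences of indices that
cross the cuts. Thus destinations, routes and delays may not serve to select
indices according to the data. Assumption~\ref{ass:sparse} makes this explicit.

Without such a convention, \eqref{eq:old} would be false. A worker could cycle
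through single indices and address the unwanted ones to itself, and so send any
index it likes. Take a star with $h_i=1$, $\sigma^2=n\eps$ and bandwidths
$d/n\ge1$, for which $t^*\ge n$. Run minibatch SGD on all workers, encoding each
vector in one real value, and pass each newly discovered index through the
center to everyone. The $O(L\Delta/\eps)$ iterations take $O(1)$ seconds each,
and the new indices cost $O(n)$ seconds in total. This contradicts
\eqref{eq:old} when $n$ is large and $d\ge L\Delta/\eps\ge n$.
\end{remark}

Appendix~\ref{sec:lower} contains a sketch and the full proof of
Theorem~\ref{thm:main}.

\section{Example: A Deep Tree}\label{sec:example}

Fix an integer $H\ge2$ and a dimension $d$ divisible by $H$. Let the network be
the complete rooted tree of height $H$ in which each inner node has $16H^2$
children. Set $b_e=d/H$, $h_i=1$ and $\sigma^2=H\eps$. Then $d/\bar w_k=H$ for
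$k<n$, and $\beta(\{i\})=1+H$. Hence
\[
  t^*\ge H=\Theta(\log n/\log\log n).
\]

\noindent\textbf{Method.}
Divide $[d]$ into $H$ equal chunks. Each inner node assigns each chunk to $16H$
of its children, one chunk per child. A round starts with all leaves holding
the same point $z=x$, initially $0$. Moving up the tree, each non-root node
computes $u=z-\frac1L\nabla f(z;\xi)$ at its own point $z$, and sends its chunk
of $u$ to its parent. The parent forms its point $z$ by averaging the copies of
each chunk. Finally, the root broadcasts its point, which becomes the next $x$.
In this way, one broadcast serves $H$ gradient steps.

\begin{theorem}[Proof in Appendix~\ref{sec:upper}]\label{thm:tree}
This method follows Protocol~\ref{prot} and Assumption~\ref{ass:sparse}. Under
Assumptions~\ref{ass:f} and~\ref{ass:oracle}, if $L\Delta/\eps\ge H$, it finds
an $\eps$-stationary point within
$36L\Delta/\eps\le\frac{36}{H}\,t^*L\Delta/\eps$ seconds.
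\end{theorem}

Here $n$ depends only on $H$, while $d$ and $L\Delta/\eps$ can be arbitrarily
large. So the factor $1/R$ in Theorem~\ref{thm:main} is optimal up to
$O(\log\log n)$. We do not close this last gap.

\section{Related Work}

\textbf{Hard functions.}
Chains built from products of a gate and a bounded increasing function are due
to \citet{carmon2020}. Hiding the next coordinate behind a Bernoulli variable is
due to \citet{arjevani2023}. From \citet{tyurin2025} we take the idea that
progress should require many coordinates at once, and the use of a penalty on
negative entries. That construction multiplies $K$ gates, and its constants
grow polynomially in $K$. We apply one gate to an average of $K$ terms, which
keeps the constants independent of $K$. \citet{zhou2026} also replaces the
coordinates of a chain by blocks with a scalar readout, with a different
construction aimed at higher-order smoothness.

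\medskip\noindent\textbf{Time complexities.}
The quantity $\beta$ comes from \citet{tyurin2023}. Three parts of our plan come
from \citet{tyurin2026}: placing the chain on random coordinates, cutting the
Gomory--Hu tree at a threshold, and sorting the resulting groups into
logarithmically many layers. Inequality \eqref{eq:calls} below is a variant of
a counting lemma in that paper. \citet{begunov2026} beat the centralized lower
bound under an extra structural assumption on $f$. Theorem~\ref{thm:tree}
uses the depth of the network instead. Its division of coordinates among the
children resembles Perm$K$ \citep{szlendak2022}.

\medskip\noindent\textbf{Tree decompositions.}
Ranking a node by the logarithm of the size of its subtree is the classical
device behind heavy-path decompositions \citep{sleator1983,harel1984}.

\begin{thebibliography}{99}\small

\bibitem[Arjevani et~al.(2023)]{arjevani2023}
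Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth.
Lower bounds for non-convex stochastic optimization.
\emph{Mathematical Programming}, 199:165--214, 2023.

\bibitem[Begunov and Tyurin(2026)]{begunov2026}
G.~Begunov and A.~Tyurin.
Scalable distributed stochastic optimization via bidirectional compression:
Beyond pessimistic limits. arXiv:2605.07795, 2026.

\bibitem[Carmon et~al.(2020)]{carmon2020}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford.
Lower bounds for finding stationary points I.
\emph{Mathematical Programming}, 184:71--120, 2020.

\bibitem[Gomory and Hu(1961)]{gomory1961}
R.~E. Gomory and T.~C. Hu.
Multi-terminal network flows. \emph{Journal of the SIAM}, 9(4):551--570, 1961.

\bibitem[Harel and Tarjan(1984)]{harel1984}
D.~Harel and R.~E. Tarjan.
Fast algorithms for finding nearest common ancestors.
\emph{SIAM Journal on Computing}, 13(2):338--355, 1984.

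\bibitem[Sleator and Tarjan(1983)]{sleator1983}
D.~D. Sleator and R.~E. Tarjan.
A data structure for dynamic trees.
\emph{Journal of Computer and System Sciences}, 26(3):362--391, 1983.

\bibitem[Szlendak et~al.(2022)]{szlendak2022}
R.~Szlendak, A.~Tyurin, and P.~Richt\'arik.
Permutation compressors for provably faster distributed nonconvex optimization.
In \emph{ICLR}, 2022.

\bibitem[Tyurin(2025)]{tyurin2025}
A.~Tyurin.
Proving the limited scalability of centralized distributed optimization via a
new lower bound construction. arXiv:2506.23836, 2025. Published in
\emph{ICLR}, 2026.

\bibitem[Tyurin(2026)]{tyurin2026}
A.~Tyurin.
Optimality in decentralized optimization under bandwidth constraints.
arXiv:2603.20735, 2026.

\bibitem[Tyurin and Richt\'arik(2023)]{tyurin2023}
A.~Tyurin and P.~Richt\'arik.
Optimal time complexities of parallel stochastic optimization methods under a
fixed computation model. In \emph{NeurIPS}, 2023.

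\bibitem[Zhou(2026)]{zhou2026}
D.~Zhou.
Sharp first-order lower bounds for higher-order smooth nonconvex optimization.
arXiv:2606.05438, 2026.

\end{thebibliography}

\appendix

\section{Lower Bound}\label{sec:lower}

\subsection{Proof sketch}

The hard function is a chain of randomly placed blocks of coordinates. To see
anything in the next block, a worker must know more than half of the current
one. We split the workers into groups and give each group a rank below $R$, so
that two small cuts separate it from all other groups of equal or higher rank.

In a time window of length a small multiple of $t^*$, neither these two cuts
nor the group's own oracle calls can supply half of a new block. So a group can
get ahead only with help from lower ranks, and only by one block more than
they do. Hence the whole network advances by fewer than $R$ blocks in the
window.

\subsection{Full proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
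\textbf{(Step 1: The hard function).}
Let $\Phi(u)=1/(1+e^{-u})$, so that $\Phi(0)=1/2$ and $\Phi'=\Phi(1-\Phi)$. Fix
a nondecreasing $C^2$ function $\Psi$ that equals $0$ on $(-\infty,3/4]$ and $1$
on $[4/5,\infty)$. Let $\kappa$ be a bound on $|\Psi'|$ and $|\Psi''|$. Set
\[
  \ell=2+4\kappa,\quad C=2\cdot10^4\ell,\quad K=3R,\quad
  Q=\Big\lfloor\frac{N}{CR}\Big\rfloor\ge1,\quad T=QR+1.
\]
Since $T\le2N/C$, we have
\begin{equation}\label{eq:T}
  10^4\ell\,T\le L\Delta/\eps\qquad\text{and}\qquad KT\le d/2.
\end{equation}
Choose a uniformly random injection $(j,a)\mapsto\nu_{j,a}$ from $[T]\times[K]$
to $[d]$. \emph{Block} $j$ is the set $B_j=\{\nu_{j,1},\dots,\nu_{j,K}\}$. With
$u_-=\max\{-u,0\}$ and $m_0=1$, define
\[
  F(x)=\frac12\sum_{\nu=1}^d(x_\nu)_-^2-K\sum_{j=1}^T\Psi(m_{j-1})\,m_j,
  \qquad m_j=\frac1K\sum_{\nu\in B_j}\Phi(x_\nu).
\]
The \emph{level} of a set $A\subseteq[d]$ is the largest $j$ with
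$|A\cap B_j|>K/2$, or $0$ if there is none. The level $\lev(x)$ of a point is
that of its support, and the level of worker $i$ is that of $A_i$. A worker can
query only points whose level is at most its own.

\begin{lemma}[Proof in Section~\ref{sec:aux}]\label{lem:F}
\leavevmode
\begin{enumerate}
\item[(i)] $\nabla F$ is $\ell$-Lipschitz, and $F(0)-\inf F\le KT$.
\item[(ii)] If $x$ vanishes on $B_T$, then $\norm{\nabla F(x)}^2\ge9K/10^4$.
\item[(iii)] Let $x_\nu=0$. Then $\partial_\nu F(x)=0$ unless $\nu\in B_j$ for
some $j\le\lev(x)+1$. If $\nu\in B_{\lev(x)+1}$, then
$|\partial_\nu F(x)|\le1/4$.
\end{enumerate}
\end{lemma}

Let $f(x)=\frac{L\lambda^2}{\ell}F(x/\lambda)$ with
$\lambda=\frac{100\ell}{L}\sqrt{\eps/K}$, so that
$\nabla f(x)=100\sqrt{\eps/K}\,\nabla F(x/\lambda)$. By (i) and \eqref{eq:T},
$\nabla f$ is $L$-Lipschitz and $f(0)-\inf f\le10^4\ell\eps T/L\le\Delta$. By
(ii),
\begin{equation}\label{eq:large}
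  \norm{\nabla f(x)}^2\ge9\eps\quad\text{whenever $x$ vanishes on $B_T$}.
\end{equation}

\medskip\noindent\textbf{(Step 2: The oracle).}
Define $p$ by $1/p=1+\sigma^2/(625\eps)$. A sample is a \emph{mask}
$\xi\in\{0,1\}^K$ with independent Bernoulli$(p)$ entries. Given $x$, put
$j=\lev(x)+1$. The answer $\nabla f(x;\xi)$ is $\nabla f(x)$ with one change: if
$j\le T$, then for every $a$ with $x_{\nu_{j,a}}=0$, entry $\nu_{j,a}$ is
multiplied by $\xi_a/p$. This oracle is unbiased. By (iii), its variance is at
most
\[
  K\cdot\frac{10^4\eps}{16K}\cdot\frac{1-p}{p}=\sigma^2.
\]
We draw the masks in advance, in one i.i.d.\ \emph{stack} for each pair
$(i,j)\in[n]\times[T]$. When worker $i$ queries a point of level $j-1$, it takes
the next mask from stack $(i,j)$. No mask is used twice, so the law of the run
is unchanged.

\medskip\noindent\textbf{(Step 3: Groups and ranks).}
Put $\tau=2^{-15}t^*$. Let $k$ be the smallest index with $d/\bar w_k\le t^*/2$,
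which exists because $\bar w_n=\infty$. Call the members of $\mathcal S_k$
\emph{groups}. Each of the $k-1$ deleted tree edges has weight less than
$2d/t^*$, and by \eqref{eq:tstar} each group has $\beta(S)\ge t^*/2$.

We first bound the number $q_S=\sum_{i\in S}\lfloor\tau/h_i\rfloor$ of calls
that a group can make in $\tau$ seconds. The set $M=\{i\in S:h_i\le\tau\}$ has
at most $q_S$ elements, so
\[
  q_S\le\tau\sum_{i\in M}\frac1{h_i}
  \le\frac{\tau}{\beta(S)}\Big(|M|+\frac{\sigma^2}{\eps}\Big)
  \le2^{-14}\Big(q_S+\frac{\sigma^2}{\eps}\Big).
\]
Since $p\sigma^2/\eps\le625$, this gives
\begin{equation}\label{eq:calls}
  p\,q_S\le\frac{625}{2^{14}-1}\le\frac1{20}.
\end{equation}

The deleted edges join the groups into a tree, which we root arbitrarily. Let
$V_S$ be the union of $S$ and its descendants. Either $V_S=[n]$, or $V_S$ is one
side of a deleted Gomory--Hu edge. In both cases $b(V_S)\le2d/t^*$. Define the
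\emph{rank}
\[
  r(S)=\lfloor\log_2|V_S|\rfloor\in\{0,\dots,R-1\}.
\]
Ranks do not increase down the tree. At most one child of $S$ has rank $r(S)$,
since two such children would give $|V_S|\ge2^{r(S)+1}$. Put
$W_S=V_S\setminus V_{S'}$ if there is such a child $S'$, and $W_S=V_S$
otherwise. As $b(V_S\setminus V_{S'})\le b(V_S)+b(V_{S'})$, we obtain
\begin{equation}\label{eq:W}
  S\subseteq W_S,\qquad b(W_S)\le4d/t^*,\qquad
  \text{all other groups meeting $W_S$ have rank less than $r(S)$}.
\end{equation}

\medskip\noindent\textbf{(Step 4: Few indices are exposed).}
Fix the seed of the algorithm. Let $y_J\in[0,\infty]$ be the first time at which
some worker has level at least $J$; thus $y_0=0$. Fix
$J\in\{0,R,\dots,(Q-1)R\}$. In this step and the next we show that
\begin{equation}\label{eq:stage}
  \mathbb P\big(y_J<\infty\text{ and }y_{J+R}\le y_J+\tau\big)\le1/4.
\end{equation}

Let $\omega_J$ consist of the positions $\nu_{j,a}$ and the stacks $(i,j)$ with
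$j\le J$. Suppose that $x$ is supported on the first $J$ blocks and
$\lev(x)<J$. By (iii), the answer at $x$ is supported on the same blocks. It can
be computed from $\omega_J$, because $m_j=1/2$ for $J<j\le T$ wherever those
blocks lie. By induction over the calls, every call started before $y_J$ is of
this kind. Hence $\omega_J$ determines $y_J$ and the run up to that time.
Condition on a value of $\omega_J$ for which $y_J<\infty$.

For each link $e$ entering $W_S$, take the first $\lfloor\tau b_e\rfloor$ entries
of its list whose transmission did not start before $y_J$. Let $U_S$ be the set
of all these indices. By Assumption~\ref{ass:sparse}, $U_S$ is determined by
$\omega_J$, and it contains the index of every transmission into $W_S$ that
takes place within $[y_J,y_J+\tau]$. By \eqref{eq:W},
$|U_S|\le\tau\,b(W_S)\le2^{-13}d$.

For $J<j\le J+R$, say that $\nu_{j,a}$ is \emph{exposed to $S$} if
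\begin{itemize}
\item $\nu_{j,a}\in U_S$, or
\item for some $i\in S$, one of the first $\lfloor\tau/h_i\rfloor$ masks in
stack $(i,j)$ has $\xi_a=1$.
\end{itemize}
Fix $S$ and $j$. For $a=1,\dots,K$ in turn, reveal $\nu_{j,a}$ and the $a$th
entries of these masks. Given the past, $\nu_{j,a}$ is uniform on at least $d/2$
indices, by \eqref{eq:T}, and the mask entries are fresh. So $\nu_{j,a}$ is
exposed with conditional probability at most $2^{-12}+p\,q_S\le1/16$, by
\eqref{eq:calls}. A union bound over subsets of $[K]$ shows that more than $K/2$
indices of $B_j$ are exposed to $S$ with probability at most
$2^K16^{-K/2}=2^{-3R}$. There are at most $nR\le2^{2R-1}$ pairs $(S,j)$. Hence,
with probability at least $3/4$,
\begin{equation}\label{eq:good}
  \text{for all groups $S$ and all $J<j\le J+R$, at most $K/2$ indices of $B_j$
  are exposed to $S$.}
\end{equation}

\medskip\noindent\textbf{(Step 5: Rank bounds progress).}
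Assume \eqref{eq:good}. We claim that, through time $y_J+\tau$,
\[
  \text{every worker of every group $S$ has level at most $J+r(S)$.}
\]
Since $r(S)<R$, the claim implies \eqref{eq:stage}.

Suppose that it first fails at time $t\le y_J+\tau$. Then a worker $i$ of some
group $S$ knows more than $K/2$ indices of a block $B_j$ with $j>J+r(S)$. Let
$\nu=\nu_{j,a}$ be any of them. If $i$ first learned $\nu$ from a message, pass
to a sender that knew $\nu$ earlier, and repeat. We reach a worker $i'$, in a
group $S'$, that first learned $\nu$ from its own call at a point $x$ with
$x_\nu=0$. This call started before $t$, when the claim still held. Together
with (iii), this gives
\begin{equation}\label{eq:chain}
  J+r(S)\le j-1\le\lev(x)\le J+r(S').
\end{equation}
Thus $j\le J+R$ and $r(S')\ge r(S)$. Also $\lev(x)\ge J$, so the call and the
messages that took $\nu$ from $i'$ to $i$ all lie within $[y_J,y_J+\tau]$.
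\begin{itemize}
\item If $S'\ne S$, then $i'\notin W_S$ by \eqref{eq:W}. One of these messages
carried $\nu$ into $W_S$, so $\nu\in U_S$.
\item If $S'=S$, then \eqref{eq:chain} forces $\lev(x)=j-1$. The call therefore
took its mask from stack $(i',j)$, and $\xi_a=1$ because it revealed $\nu$. This
stack is untouched before $y_J$, so the mask is among its first
$\lfloor\tau/h_{i'}\rfloor$.
\end{itemize}
In both cases $\nu$ is exposed to $S$. So more than $K/2$ indices of $B_j$ are
exposed to $S$, contrary to \eqref{eq:good}. This proves the claim.

\medskip\noindent\textbf{(Step 6: Conclusion).}
Call $J\in\{0,R,\dots,(Q-1)R\}$ \emph{fast} if the event in \eqref{eq:stage}
occurs. The expected number of fast values is at most $Q/4$. By Markov's
inequality, with probability at least $1/2$ fewer than $Q/2$ values are fast.
Every other value has $y_{J+R}\ge y_J+\tau$, so in that case
\[
  y_{T-1}=y_{QR}>\bar t:=Q\tau/2.
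\]
Then all calls started by time $\bar t$ have level at most $T-2$. By (iii),
nobody knows an index of $B_T$ at time $\bar t$. Now \eqref{eq:large} gives
\[
  \E\Big[\inf_{x\in G_{\bar t}}\norm{\nabla f(x)}^2\Big]\ge\frac92\eps>\eps.
\]
This holds for every seed, and hence on average over the seed. The injection is
independent of the seed and the masks, so the bound holds for some fixed
injection. That injection specifies $f$ and the oracle. Finally, $G_t$ grows
with $t$, and $Q\ge N/(2CR)$ gives $\bar t\ge c\,t^*N/R$ with $c=2^{-17}/C$.
\end{proof}

\subsection{Auxiliary lemma}\label{sec:aux}

\begin{proof}[Proof of Lemma~\ref{lem:F}]
Put $m_{T+1}=0$. For $\nu\in B_j$,
\begin{equation}\label{eq:grad}
  -\partial_\nu F(x)
  =(x_\nu)_-+\Phi'(x_\nu)\big[\Psi(m_{j-1})+\Psi'(m_j)\,m_{j+1}\big],
\end{equation}
and all terms on the right are nonnegative. For $\nu$ outside the blocks,
$-\partial_\nu F(x)=(x_\nu)_-$.

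(i) We have $F(0)\le0$ and $F\ge-KT$. Let $\chi(m)=\sum_j\Psi(m_{j-1})m_j$. On
$[0,1]^T$, the partial derivatives of $\chi$ are bounded by $1+\kappa$. Its
Hessian is tridiagonal with entries bounded by $\kappa$, so it has norm at most
$3\kappa$. Let dots denote derivatives along a unit vector $v\in\R^d$. Since
$|\Phi'|,|\Phi''|\le1$, both $\dot m_j^2$ (by Cauchy--Schwarz) and $|\ddot m_j|$
are at most $\frac1K\sum_{\nu\in B_j}v_\nu^2$. Thus the second derivative of
$K\chi(m(x))$ along $v$ has absolute value at most
\[
  K\Big(3\kappa\sum_j\dot m_j^2+(1+\kappa)\sum_j|\ddot m_j|\Big)\le1+4\kappa.
\]
The first sum in $F$ has a $1$-Lipschitz gradient, which gives $\ell=2+4\kappa$.

(ii) Since $m_T=1/2$, there is a first $j\ge1$ with $m_j\le4/5$. For this $j$ we
have $\Psi(m_{j-1})=1$. At most $8K/9$ indices $\nu\in B_j$ have
$\Phi(x_\nu)>9/10$, so at least $K/9$ have $\Phi(x_\nu)\le9/10$. Consider one of
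the latter. If $\Phi(x_\nu)\ge1/10$, then $\Phi'(x_\nu)\ge9/100$. Otherwise
$(x_\nu)_->\ln9$. In both cases \eqref{eq:grad} gives
$|\partial_\nu F(x)|\ge9/100$. Hence
$\norm{\nabla F(x)}^2\ge\frac K9(9/100)^2=9K/10^4$.

(iii) For $j>\lev(x)$, at least half of the entries of $x$ in $B_j$ vanish. So
$m_j\le3/4$, and $\Psi(m_j)=\Psi'(m_j)=0$. Both statements now follow from
\eqref{eq:grad} and $\Phi'(0)=1/4$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}

With natural logarithms, $\log(n+1)\le R\le3\log(n+1)$. Take $c_1=3^5C$ and
$c_2=3^{-5}c$. The hypotheses give $N\ge L\Delta/(\eps R^4)\ge CR$. So
Theorem~\ref{thm:main} applies, and
$cN/R\ge c_2L\Delta/(\eps\log^5(n+1))$. Since $\log(n+1)\ge1/2$, we obtain
\eqref{eq:old} with $\bar c_1=2^5c_1$, $\bar c_2=2^{-9}c_2$ and $\bar c_3=1$.
\qed

\section{Upper Bound on the Deep Tree}\label{sec:upper}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
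Each node forms its points from values it has received or computed, and each
link carries a fixed sequence of indices. So the method is admissible.

\medskip\noindent\textbf{(Number of rounds).}
Condition on the starting point $x$ of a round. The points $z$ held at height
$j$ are i.i.d., because they come from disjoint subtrees that follow the same
rule. Let $z_j$ be one of them, with mean $\mu_j$ and variance
$v_j=\E\norm{z_j-\mu_j}^2$. Then $\mu_0=x$ and $v_0=0$. The map
$z\mapsto z-\nabla f(z)/L$ is $2$-Lipschitz, and each coordinate of $z_{j+1}$ is
an average of $16H$ independent copies. Therefore
\[
  \mu_{j+1}=\mu_j-\frac1L\E\nabla f(z_j),\qquad
  L^2v_{j+1}\le\frac{4L^2v_j+H\eps}{16H}.
\]
By induction, $L^2v_j\le\eps/12$ for all $j$. Consequently
$\norm{\E\nabla f(z_j)-\nabla f(\mu_j)}^2\le\eps/12$, and smoothness gives
\[
  f(\mu_{j+1})\le f(\mu_j)-\frac1{2L}\norm{\nabla f(\mu_j)}^2+\frac{\eps}{24L},
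  \qquad
  \E f(z_H)\le f(\mu_H)+\frac{\eps}{24L}.
\]
Sum these inequalities and use
$\E\norm{\nabla f(z_j)}^2\le2\norm{\nabla f(\mu_j)}^2+\eps/6$ to get
\[
  \sum_{j=0}^{H-1}\E\norm{\nabla f(z_j)}^2
  \le4L\big(f(x)-\E f(z_H)\big)+\frac{H\eps}{2}.
\]
The next round starts at $z_H$, so the function values telescope. After
$P=\lceil8L\Delta/(\eps H)\rceil$ rounds, let $\bar x$ be the point $z_j$ for a
uniformly random round and a uniformly random $j\in\{0,\dots,H-1\}$. Then
$\E\norm{\nabla f(\bar x)}^2\le4L\Delta/(PH)+\eps/2\le\eps$.

\medskip\noindent\textbf{(Time complexity).}
Each height takes one second to compute and one second to send its chunks. The
broadcast, pipelined coordinate by coordinate, takes $(d+H-1)H/d\le2H$ seconds.
A round thus lasts at most $4H$ seconds, and the total time is at most
$4HP\le32L\Delta/\eps+4H\le36L\Delta/\eps$.
\end{proof}

\end{document}
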